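\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\DeclareMathOperator{\rank}{rank}
\newcommand{\T}[1]{\bm{\mathcal{#1}}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}

\title{Algorithm-Independent Communication Bounds\\ for Parallel Symmetric Tensor Contractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove lower bounds on the interprocessor communication of symmetric tensor contractions that hold for every algorithm whose messages and outputs are twice continuously differentiable functions of local data. Let the three tensors have dimension $n$ and fixed orders $\alpha+\beta$, $\alpha+\gamma$, $\beta+\gamma$, where $\alpha\ge\beta\ge\gamma\ge0$ and $\beta\ge1$. If one copy of each unique entry is stored, evenly spread over $p\ge2$ processors, then some processor sends or receives
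$\Omega(\min(n^{\alpha+\beta}/p,\ n^{\alpha+\gamma}/p^{\alpha/(\alpha+\beta)}))$
words. This is attained for $p\le n^{\alpha+\beta-2\gamma}$. The result extends the packed storage bound of Solomonik, Demmel, and Hoefler from particular algorithms to the problem itself, and from $\gamma=0$ to all $\gamma$. When $\alpha>\beta$ and $\gamma\ge1$, it can exceed their bound for direct evaluation by a power of $n$. We also determine the order of the communication cost of the direct evaluation and symmetry preserving algorithms for all $2\le p\le n^{\alpha+\beta+\gamma}$, which proves their conjecture that their bound for the latter is attainable. For the symmetry preserving algorithm we obtain the exact leading constant when $p\to\infty$ and $p=o(n^{\alpha+\beta+\gamma})$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A symmetric tensor of order $d$ is determined by about a $1/d!$ fraction of its entries, and keeping only those entries is known as \emph{packed storage}. The saving matters where tensors of high order appear, for instance in electronic structure theory and in the study of moments. On a distributed-memory machine it comes at a price. A packed entry stands for several entries of the full tensor, and those are wanted by different parts of a computation. This paper asks how much communication is unavoidable as a result, whichever algorithm is used.

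We study the \emph{symmetric contraction}, in which symmetric tensors of orders $s+v$ and $v+t$ are contracted over $v$ modes and the result is symmetrized. Two algorithms are standard. \emph{Direct evaluation} ($\Psi$) forms each distinct product in the definition. The \emph{symmetry preserving algorithm} ($\Phi$) of Solomonik and Demmel~\cite{SD} multiplies sums of entries and needs only about $n^\omega/\omega!$ multiplications, where $n$ is the dimension and $\omega=s+t+v$. Our measure of cost is the \emph{horizontal communication} $W$, the maximum over $p$ processors of the number of words sent plus the number received.

For general $s,t,v$, the strongest bounds that we know are those of Solomonik, Demmel, and Hoefler~\cite{SDH}. Write $\alpha\ge\beta\ge\gamma$ for $s,t,v$ in sorted order, and $\kappa=\alpha+\beta$ for the order of the largest tensor. Using the ranks of submatrices of the matrices that encode an algorithm, they obtain three horizontal bounds for evenly distributed packed tensors. If $\gamma=0$, both algorithms need $\Omega(n^\alpha/p^{\alpha/\kappa})$ words, which can exceed the cost of the nonsymmetric contraction \cite[Theorems 6.2 and 6.5]{SDH}. If $\gamma\ge1$, then $\Phi$ needs $\Omega((n^\omega/p)^{\kappa/\omega})$ words \cite[Theorem 6.5]{SDH}. Finally, $\Psi$ obeys the bound for the classical product of an $n^s\times n^v$ and an $n^v\times n^t$ matrix \cite[Appendix III]{SDH}. They conjecture that the bounds for $\Phi$ are attainable. They also expect that the last bound is attained for $\gamma\ge1$ by unpacking the tensors.

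Subsequent work has taken two directions. Ju, Zhang, and Solomonik~\cite{JZS} carried the rank method over to nested algorithms and partially symmetric tensors. Beaumont et al.~\cite{BELV} and Al Daas et al.~\cite{ABG1,ABG2} found sharp constants for symmetric matrix kernels and for an order-three tensor multiplied twice by one vector. Like the classical bounds for matrix multiplication~\cite{ITT,CARMA}, all of these results prescribe the multiplications to be performed. Bounds without that assumption go back to Abelson~\cite{Abelson}, who related two-party communication to the rank of a mixed Hessian; see also~\cite{LT,BDHLM}. Gupta, Suomela, and Vahidi~\cite{GSV} recently proved an unconditional bound for a rectangular, nonsymmetric matrix product by fixing one operand to be a random $0/1$ matrix.

We follow Abelson's approach. The main task is to bound the rank of the mixed Hessian of a symmetric contraction for an arbitrary assignment of packed entries to processors. To state the results, put
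\begin{equation}\label{eq:L}
L=\min\Big(\frac{n^{\kappa}}{p},\ \frac{n^{\alpha+\gamma}}{p^{\alpha/\kappa}}\Big),
\qquad p_1=n^{\kappa(\beta-\gamma)/\beta},\qquad p_2=n^{\kappa-2\gamma}.
\end{equation}
The second term of $L$ is the smaller one for $p\le p_1$, and $p_1\le p_2$. Throughout, $s,t,v$ are fixed, at most one of them is zero, $n\to\infty$, and each unique entry is stored once. The following statements concern evenly distributed tensors.

\begin{itemize}
\item For $p\ge2$, every algorithm with twice continuously differentiable local operations has $W=\Omega(L)$ (Theorem~\ref{thm:main}). Fast matrix multiplication, recomputation, and nonlinear messages are all permitted. Even distribution can be relaxed here to the condition that no processor owns more than two thirds of the largest tensor.

\item Direct evaluation attains this bound for $2\le p\le p_2$ (Theorem~\ref{thm:psi}). Unless $s=t=v$, that range includes all $2\le p\le n$. For larger $p\le n^\omega$, direct evaluation costs $\Theta((n^\omega/p)^{2/3})$. In particular, the matrix multiplication bound for $\Psi$ in~\cite{SDH} cannot be attained by any such algorithm when $\alpha>\beta$ and $p=o(p_2)$.

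\item If $p\to\infty$ and $p=o(p_1)$, we find the exact leading constant of the optimal cost over all bilinear algorithms. It is also optimal over all differentiable algorithms as above if $v<\max(s,t)$, and it is within a factor of two of their optimum otherwise (Theorems~\ref{thm:sharp} and~\ref{thm:psi}).

\item The bounds of~\cite{SDH} for $\Phi$ are attained for all $2\le p\le n^\omega$, as conjectured there. For $p\to\infty$ and $p=o(n^\omega)$ we sharpen them to the exact leading constant (Theorems~\ref{thm:specific} and~\ref{thm:phi}). For $\gamma\ge1$, the sharp lower bound combines the argument of~\cite{SDH} with a theorem of Keevash~\cite{Keevash}.
\end{itemize}

Table~\ref{tab:sum} gives examples in the range $p\le n$ that is tabulated in~\cite{SDH}. In the third row, for instance, the earlier bound is $n^2$ for one algorithm, and the true cost is $n^4/p$ for the best of all algorithms. We do not consider traffic between memory and cache, for which the bounds in~\cite{SDH} are already tight up to constant factors.

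\begin{table}[ht]
\centering
\caption{Horizontal communication for $2\le p\le n$ and evenly distributed packed tensors, up to constant factors. The fourth column is a lower bound. The last two columns are matching lower and upper bounds, and $W_*$ is the optimum over all protocols in the sense of Definition~\ref{def:protocol}.}
\label{tab:sum}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c||c||c|c}
$\alpha$&$\beta$&$\gamma$& bound on $W_\Psi$ in \cite{SDH} & $W_*$ and $W_\Psi$ & $W_\Phi$\\
\hline\hline
2&1&0& $n^2/p^{2/3}$ & $n^2/p^{2/3}$ & $n^2/p^{2/3}$\\
2&1&1& $n^2$ & $n^3/p$ & $n^3/p^{3/4}$\\
3&1&1& $n^2$ & $n^4/p$ & $n^4/p^{4/5}$\\
2&2&1& $n^3/p^{1/2}$ & $n^3/p^{1/2}$ & $n^4/p^{4/5}$\\
3&2&1& $n^3$ & $n^4/p^{3/5}$ & $n^5/p^{5/6}$\\
4&2&2& $n^4$ & $n^6/p$ & $n^6/p^{3/4}$
\end{tabular}
\end{table}

\section{Notation and Algorithms for Symmetric Contractions}
\label{sec:notation}

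We index the unique entries of an order-$k$ symmetric tensor by the $k$-multisets of $[n]=\{1,\dots,n\}$. There are $N_k=\binom{n+k-1}{k}\le n^k$ of them. Those without repeated elements are called \emph{$k$-sets}, and all but $O(n^{k-1})$ are of this kind. The sum of two multisets is written $S+T$. All entries are real, and implied constants depend only on $s,t,v$ unless stated otherwise.

\begin{definition}
The \textbf{symmetric contraction} of symmetric tensors $\T A$ and $\T B$, of orders $s+v$ and $v+t$, is the tensor $\T C$ of order $s+t$ obtained by contracting $v$ modes and summing over all permutations of the remaining modes. After equal terms are collected,
\[
c_I=\sum_{S+T=I}\ \sum_V\lambda_{S,T,V}\,a_{S+V}\,b_{T+V},
\]
where $S,T,V$ are multisets of sizes $s,t,v$. The coefficients are positive integers. They equal $\lambda=s!\,t!\,v!$ whenever $S+T+V$ is a set.
\end{definition}

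It is convenient to treat the three tensors alike. Introduce a tensor $\bar{\T C}$ of dual variables $\bar c_I$, one for each output, and let $F=\sum_I\bar c_Ic_I$. Rename $\T A,\T B,\bar{\T C}$ as $\T X,\T Y,\T Z$ so that their orders are $\alpha+\beta$, $\alpha+\gamma$, $\beta+\gamma$. After the corresponding renaming of $S,T,V$,
\begin{equation}\label{eq:F}
F=\sum_{|S|=\alpha,\ |T|=\beta,\ |V|=\gamma}\lambda_{S,T,V}\;x_{S+T}\,y_{S+V}\,z_{T+V}.
\end{equation}
We will use the abbreviations
\begin{equation}\label{eq:Delta}
\ell=\frac n{p^{1/\kappa}},\qquad
\chi=\begin{cases}2,&\alpha=\beta,\\1,&\alpha>\beta,\end{cases}\qquad
\Delta=\frac{\chi\,\ell^\alpha n^\gamma}{\alpha!\,\gamma!}.
\end{equation}
Thus $L=\min(\ell^\kappa,\ell^\alpha n^\gamma)$, and $p=o(p_1)$ is equivalent to $n^\gamma=o(\ell^\beta)$. We write $\mu\in\{1,2,3\}$ for the number of tensors of order $\kappa$.

A \emph{rank-one form} is a product of three linear forms, one in each tensor. A \emph{bilinear algorithm} is an expression of $F$ as a sum of rank-one forms. Each summand stands for one multiplication: two of its factors are the operands, and the factor in $\bar{\T C}$ lists the weights with which the result enters the outputs.

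The direct evaluation algorithm $\Psi$ consists of the terms of~\eqref{eq:F}. The symmetry preserving algorithm $\Phi$~\cite{SD,SDH} has one main form $G_I$ for each $\omega$-multiset $I$. It involves only entries indexed by submultisets of $I$, and when $I$ is a set it is
\begin{equation}\label{eq:G}
G_I=\lambda\,\Big(\sum_{J\subseteq I,\ |J|=\alpha+\beta}x_J\Big)
\Big(\sum_{J\subseteq I,\ |J|=\alpha+\gamma}y_J\Big)
\Big(\sum_{J\subseteq I,\ |J|=\beta+\gamma}z_J\Big).
\end{equation}
The difference $F-\sum_IG_I$ is a sum of $O(n^{\omega-1})$ further rank-one forms, which we call \emph{corrections}. They are left out of the analysis in~\cite{SDH}. Our schedules include them.

\section{Execution Model and Communication Cost}
\label{sec:model}

As in~\cite{SDH}, the machine has $p$ fully connected processors, and we place no limit on their local memories. We retain the assumptions made there on where the data lie, and we enlarge the class of admissible computations.

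\begin{definition}
A \textbf{layout} gives each unique entry of $\T A$, $\T B$, and $\T C$ exactly one owner. The variable $\bar c_I$ has the same owner as $c_I$. The layout is \textbf{storage-balanced} if, for each of the three tensors, every processor owns $\lfloor N/p\rfloor$ or $\lceil N/p\rceil$ of its $N$ unique entries.
\end{definition}

\begin{definition}\label{def:protocol}
A \textbf{protocol} is a finite sequence of messages, each a single real number passed from one processor to another. Every message is a $C^2$ function of the inputs its sender owns and the messages the sender has already received. Every output is a $C^2$ function of the inputs and received messages of its owner. These functions have open domains, and the protocol need only be defined and correct on some nonempty open set of inputs. Its \textbf{cost} $W$ is the maximum, over the processors, of the number of messages sent plus the number received.
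\end{definition}

A protocol has at most $pW/2$ messages in total. The smoothness assumption, as in~\cite{Abelson}, prevents many numbers from being encoded in the digits of one. Every arithmetic circuit, with or without division, gives a protocol under any placement of its gates. So does a finite arithmetic program with sign tests, because it follows a single branch on some open set.

\begin{definition}
A \textbf{bilinear schedule} is a protocol given by a straight-line program with three types of values. An $A$-value is an entry of $\T A$ or a linear combination of earlier $A$-values, and $B$-values are defined likewise. A $C$-value is the product of an $A$-value and a $B$-value, or a linear combination of earlier $C$-values. The outputs are $C$-values.
\end{definition}

Each multiplication in a bilinear schedule determines a rank-one form, and these forms sum to $F$. In a \emph{schedule of $\Psi$} they are the terms of~\eqref{eq:F}. In a \emph{schedule of $\Phi$} they include every $G_I$, and the corrections may be computed in any way. We write $W_*$, $W_\Psi$, and $W_\Phi$ for the least cost of a protocol, a schedule of $\Psi$, and a schedule of $\Phi$, each minimized over storage-balanced layouts. Clearly $W_*\le\min(W_\Psi,W_\Phi)$.

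\section{Lower Bounds for General Bilinear Problems}
\label{sec:general}

The statements of this section hold for any bilinear map, with trilinear form $F=\sum_I\bar c_Ic_I$. For a processor $P$, let $\bm H_P$ be the matrix of second derivatives of $F$ whose rows are the variables owned by $P$ and whose columns are all other variables. Its entries are linear forms. Ranks of such matrices are taken over the field of rational functions, so substituting numbers for the variables cannot increase them.

The next theorem is a version of Abelson's bound~\cite{Abelson} with outputs on both sides of the cut. Its proof uses reverse-mode differentiation, as in Baur and Strassen~\cite{BS}, which lets us keep track of the direction of each message.

\begin{theorem}\label{thm:hessian}
Every protocol has the following properties.
\begin{enumerate}
\item[(a)] The rank of $\bm H_P$ is at most the number of messages that $P$ sends or receives.
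\item[(b)] The rows of $\bm H_P$ that belong to $\bar{\T C}$ have rank at most the number of messages $P$ receives. The columns that belong to $\bar{\T C}$ have rank at most the number it sends.
\item[(c)] Suppose the protocol is a bilinear schedule, and fix one of the three tensors. The rank of the rows of $\bm H_P$ that belong to this tensor, summed over all $P$, is at most the total number of messages.
\end{enumerate}
\end{theorem}

\begin{proof}
A nonzero polynomial does not vanish on an open set. We can therefore work near a point at which the protocol is correct and every submatrix of $\bm H_P$ has its generic rank.

Merge all processors other than $P$ into one party. Let $\bm u$ be the variables of $P$ and $\bm w$ the remaining ones. Let $m_1,\dots,m_k$ be the messages between the two parties in order of time, and split them into those entering $P$, $\bm m_\In$, and those leaving it, $\bm m_\Out$. Then $m_j=\varphi_j(\bm u,\bm m_\In)$ for an outgoing message and $m_j=\varphi_j(\bm w,\bm m_\Out)$ for an incoming one. Each $\varphi_j$ is $C^2$ and involves only earlier messages. Weighting the outputs by their dual variables gives
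\[
F=f(\bm u,\bm m_\In)+g(\bm w,\bm m_\Out)
\]
with $f$ and $g$ of class $C^2$.

Regard $\bm m$ and new multipliers $\bm\pi$ as free variables, and put $\Lambda=f+g+\sum_j\pi_j(\varphi_j-m_j)$. The equations $\partial\Lambda/\partial\bm\pi=0$ define the true messages as functions of $(\bm u,\bm w)$. The equations $\partial\Lambda/\partial\bm m=0$ read
\[
\pi_j=\frac{\partial(f+g)}{\partial m_j}+\sum_{i>j}\pi_i\frac{\partial\varphi_i}{\partial m_j},
\]
and they define $\pi_k,\dots,\pi_1$ in turn as $C^1$ functions of $(\bm u,\bm w)$. With these substitutions $\Lambda=F$, and the chain rule gives
\begin{equation}\label{eq:grad}
\nabla_{\bm u}F=\frac{\partial f}{\partial\bm u}(\bm u,\bm m_\In)
+\sum_{j\ \text{outgoing}}\pi_j\,\frac{\partial\varphi_j}{\partial\bm u}(\bm u,\bm m_\In).
\end{equation}
The right side depends on $\bm w$ only through the $k$ quantities $\bm m_\In$ and $\bm\pi_\Out$. Its Jacobian with respect to $\bm w$ is $\bm H_P$, which proves (a).

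The rows in (b) are the gradients, with respect to $\bm w$, of the outputs of $P$. Those outputs depend on $\bm w$ only through $\bm m_\In$. Exchanging the two parties gives the claim about columns.

For $\bar{\T C}$, part (c) follows from (b). For $\T A$, view each value computed by $P$ as a polynomial in its inputs and received messages, and differentiate with respect to an entry of $\T A$ that $P$ owns. The derivative of an $A$-value is constant, and that of a $B$-value is zero. The derivative of a $C$-value depends only on $\bm u$ and the $B$-values received. Hence the $\T A$-components of~\eqref{eq:grad} depend on $\bm w$ only through the $B$-values that $P$ receives and the multipliers of the $A$- and $C$-values that $P$ sends. As $P$ varies, this counts each message once. The case of $\T B$ is symmetric.
\end{proof}

When the multiplications are prescribed, we also use the argument behind \cite[Theorem 5.4]{SDH}. In a bilinear schedule, \emph{charge} a message carrying an $A$- or $B$-value to its receiver, and a message carrying a $C$-value to its sender.

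\begin{lemma}[after \cite{SDH}]\label{lem:charge}
In a bilinear schedule, fix a processor $P$ and one of the three tensors. The factors in this tensor of the rank-one forms computed by $P$ span a space of dimension at most $e+r$. Here $e$ is the number of entries of the tensor owned by $P$, and $r$ is the number of messages of the corresponding type charged to $P$.
\end{lemma}

\begin{proof}
Every $A$-value on $P$ is a linear combination of owned entries and received $A$-values, and similarly for $\T B$. A product computed on $P$ reaches the outputs either within $P$ or through $C$-values that $P$ sends. Its vector of weights is therefore a combination of the unit vectors of the outputs of $P$ and the weight vectors of those messages.
\end{proof}

Lemma~\ref{lem:charge} depends on the algorithm, whereas $\bm H_P$ depends only on the problem and the layout.

\section{Lower Bounds for Symmetric Contractions}
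\label{sec:lower}

We first bound the rank of $\bm H_P$ up to a constant factor, and then find the leading constant for $p=o(p_1)$. The last subsection treats the further cost of committing to $\Psi$ or $\Phi$. The known inequalities that we need are collected in Appendix~I.

\subsection{Lower Bound for Arbitrary Algorithms}

For a family $\cI$ of $\kappa$-sets and an $\alpha$-set $S$, let $d(S)$ be the number of members of $\cI$ that contain $S$. Let $M=\binom{n-\alpha}{\gamma}$ be the number of $(\alpha+\gamma)$-sets that contain $S$. The terms of~\eqref{eq:F} with a fixed $S$ couple $d(S)$ entries of $\T X$ to about $M$ entries of $\T Y$. Because of symmetry, the same entries occur for several $S$. The following lemma shows that the resulting ranks still add up, to within a constant factor.

\begin{lemma}\label{lem:color}
Fix $0<\varepsilon\le1$ and let $n$ be large in terms of $\varepsilon$ and $\omega$. Let $\cI$ be a family of $\kappa$-sets and $\cJ$ a family of $(\alpha+\gamma)$-sets. Let $\cS$ consist of the $\alpha$-sets that lie in at least $\varepsilon M$ members of $\cJ$. Then
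\[
\rank\Big(\frac{\partial^2F}{\partial x_I\,\partial y_J}\Big)_{I\in\cI,\,J\in\cJ}
\ \ge\ \frac{\varepsilon}{2\cdot3^{\omega}}\sum_{S\in\cS}\min(d(S),M).
\]
\end{lemma}

\begin{proof}
Color each index red, green, or blue, independently and uniformly. Keep the rows $I=S\cup T$ in which $S$ is a red $\alpha$-set and $T$ is green. Keep the columns $J=S'\cup V$ in which $S'$ is a red $\alpha$-set and $V$ is blue. By~\eqref{eq:F}, the $(I,J)$ entry vanishes unless $I$ and $J$ share $\alpha$ indices, and shared indices must be red. So the entry is $\lambda z_{T\cup V}$ if $S=S'$, and it is zero otherwise.

The submatrix is thus block diagonal, with one block for each red $S$. The entries of a block are multiples of distinct indeterminates, so its rank is the smaller of its two dimensions.

Fix $S\in\cS$. Before coloring, select $\min(d(S),M)$ of the $\beta$-sets $T$ with $S\cup T\in\cI$, and let $\xi$ count those that become green. Let $\zeta$ count the blue $\gamma$-sets $V$ with $S\cup V\in\cJ$. Both counts are at most $M$. If $S$ is red, its block therefore has rank at least $\min(\xi,\zeta)\ge\xi\zeta/M$.

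A given $T$ meets only $O(M/n)$ of the $\gamma$-sets, so it is disjoint from at least $\varepsilon M/2$ of the sets $V$ in question. For each disjoint pair, the sets $S,T,V$ are respectively red, green, and blue with probability $3^{-\omega}$. The expected contribution of $S$ to the rank is hence at least $3^{-\omega}(\varepsilon/2)\min(d(S),M)$. Sum over $S$, and take a coloring that achieves the expectation.
\end{proof}

It remains to show that no layout makes this sum small on every processor. Only a very weak form of balance is needed, in the spirit of the hypotheses of Scquizzato and Silvestri~\cite{SS}.

\begin{theorem}\label{thm:main}
Let $p\ge2$. In any layout in which no processor owns more than two thirds of the unique entries of $\T X$, every protocol for the symmetric contraction has cost
\[
W=\Omega\bigg(\min\Big(\frac{n^{\alpha+\beta}}p,\ \frac{n^{\alpha+\gamma}}{p^{\alpha/(\alpha+\beta)}}\Big)\bigg),
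\]
uniformly in $p$ and in the layout. In particular, $W_*=\Omega(L)$.
\end{theorem}

\begin{proof}
Since $\beta\ge1$, we can fix $0<\varepsilon<1/2$ so small that
\begin{equation}\label{eq:eps}
(3/4)^{\beta/\kappa}(1-\varepsilon)^{-2}\le1-2\varepsilon .
\end{equation}
Let $\delta_P$ be the fraction of the $\kappa$-sets $I$ for which $P$ owns $x_I$. Let $\eta_P$ be the fraction of the $(\alpha+\gamma)$-sets $J$ for which $P$ owns $y_J$. Both fractions sum to one over the processors, so some $P$ satisfies
\[
\delta:=\delta_P\ \ge\ (1-\varepsilon)\eta_P+\varepsilon/p .
\]
For large $n$ we also have $\delta\le3/4$.

Let $\cI$ be the family of $\kappa$-sets $I$ for which $P$ owns $x_I$. Let $\cJ$ be the family of $(\alpha+\gamma)$-sets $J$ for which $P$ does \emph{not} own $y_J$. The matrix of Lemma~\ref{lem:color} is then a submatrix of $\bm H_P$, and Theorem~\ref{thm:hessian}(a) gives
\[
W=\Omega(\Sigma),\qquad \Sigma=\sum_{S\in\cS}\min(d(S),M).
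\]
For an $\alpha$-set $S$, consider the fraction of the sets $J\supseteq S$ for which $P$ owns $y_J$. Its average over $S$ is $\eta_P$, and it exceeds $1-\varepsilon$ when $S\notin\cS$. By~\eqref{eq:eps}, the fraction of $\alpha$-sets outside $\cS$ is therefore at most
\begin{equation}\label{eq:bad}
\frac{\eta_P}{1-\varepsilon}\le\frac{\delta}{(1-\varepsilon)^2}\le(1-2\varepsilon)\,\delta^{\alpha/\kappa}.
\end{equation}

Call $S\in\cS$ \emph{heavy} if $d(S)\ge M$, and \emph{light} otherwise. If there are at least $\varepsilon\delta^{\alpha/\kappa}\binom n\alpha$ heavy sets, then $\Sigma=\Omega(\delta^{\alpha/\kappa}n^{\alpha+\gamma})$.

Otherwise, let $\cH$ consist of the $\alpha$-sets that are heavy or lie outside $\cS$. By~\eqref{eq:bad}, we have $\alpha!\,|\cH|\le(1-\varepsilon)\delta^{\alpha/\kappa}n^\alpha$. Lemma~\ref{lem:LW} shows that at most $(1-\varepsilon)\delta n^\kappa/\kappa!$ of the $\kappa$-sets have all their $\alpha$-subsets in $\cH$. On the other hand, for large $n$,
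\[
|\cI|=\delta\binom n\kappa\ge(1-\varepsilon/2)\,\delta n^\kappa/\kappa! .
\]
So at least $\varepsilon\delta n^\kappa/(2\,\kappa!)$ members of $\cI$ contain a light set, and
$\Sigma\ge\sum_{S\text{ light}}d(S)=\Omega(\delta n^\kappa)$.

In both cases the theorem follows from $\delta\ge\varepsilon/p$.
\end{proof}

For $\gamma=0$ and $p\le n^\omega$, this is the bound of \cite[Theorem 6.2]{SDH} with the restriction to $\Psi$ removed. For $\gamma\ge1$ and $p\le p_2$, the earlier bound for $\Psi$ is that of matrix multiplication, $\min(n^{\beta+\gamma},n^\gamma\ell^{\kappa/2})$. We have
\[
\frac{L}{n^\gamma\ell^{\kappa/2}}=\min\Big(\sqrt{p_2/p},\ \ell^{(\alpha-\beta)/2}\Big),
\]
which tends to infinity if $\alpha>\beta$ and $p=o(p_2)$. If $\alpha=\beta$, the two bounds agree. For $p=o(p_2)$, then, packed storage forces an unbounded overhead whenever the largest of $s,t,v$ is unique.

\subsection{The Leading Constant}

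The random coloring discards a constant fraction of the matrix. To avoid this loss, we use Lemma~\ref{lem:color} only to show that a family of small rank is concentrated on $O(\ell)$ indices. A sparse random substitution then separates almost all of the relevant columns.

For a family $\cI$ of $\kappa$-sets, let $\bm R(\cI)$ be the matrix of second derivatives of $F$ with rows $x_I$, $I\in\cI$. Its columns are all entries of $\T Y$ if $\alpha>\beta$, and all entries of $\T Y$ and $\T Z$ if $\alpha=\beta$.

\begin{lemma}\label{lem:sharp}
Suppose that $\ell=o(n)$, $n^\gamma=o(\ell^\beta)$, and $|\cI|=(1+o(1))\ell^\kappa/\kappa!$. Then $\rank\bm R(\cI)\ge(1-o(1))\Delta$.
\end{lemma}

\begin{proof}
Fix $0<\varepsilon<1/3$. We may assume that the rank is at most $2\ell^\alpha n^\gamma$.

\emph{Concentration on few indices.} Apply Lemma~\ref{lem:color} with its parameter equal to $1$ and with $\cJ$ consisting of all $(\alpha+\gamma)$-sets. This gives $\sum_S\min(d(S),M)=O(\ell^\alpha n^\gamma)$. Hence $\cH=\{S:d(S)\ge M\}$ has $O(\ell^\alpha)$ members, and only $O(\ell^\alpha n^\gamma)=o(\ell^\kappa)$ members of $\cI$ have an $\alpha$-subset outside $\cH$. Discard those members, and call the remaining family $\cI'$.

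Let $\deg(i)$ and $h(i)$ count the members of $\cI'$ and of $\cH$ that contain the index $i$. We claim that
\begin{equation}\label{eq:link}
\deg(i)\le(\alpha-1)!\;h(i)\,\deg(i)^{\beta/(\kappa-1)} .
\end{equation}
If $\alpha\ge2$, delete $i$ from the sets that contain it and apply Lemma~\ref{lem:LW}. This yields $\deg(i)^{(\alpha-1)/(\kappa-1)}\le(\alpha-1)!\,h(i)$, and~\eqref{eq:link} follows. If $\alpha=1$, the exponent in~\eqref{eq:link} is $1$, and $h(i)=1$ whenever $\deg(i)>0$.

For a constant $\eta>0$, let $U=\{i:\deg(i)\ge\eta\ell^{\kappa-1}\}$. By~\eqref{eq:link},
\[
\sum_{i\notin U}\deg(i)\le\alpha!\,|\cH|\,\eta^{\beta/(\kappa-1)}\ell^\beta .
\]
Choose $\eta=\eta(\varepsilon)$ so that this is at most $\varepsilon\ell^\kappa/\kappa!$. The family $\cI''$ of members of $\cI'$ contained in $U$ then has at least $(1-2\varepsilon)\ell^\kappa/\kappa!$ members for large $n$. Since $\sum_i\deg(i)\le\kappa|\cI|$, we also have $|U|\le K\ell$ for a constant $K=K(\varepsilon)$.

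\emph{Rich sets.} Put $\theta=\varepsilon/(\kappa!K^\alpha)$. Call an $\alpha$-subset of $U$ \emph{rich} if it lies in at least $\theta\ell^\beta$ members of $\cI''$. At most $|U|^\alpha\theta\ell^\beta\le\varepsilon\ell^\kappa/\kappa!$ members of $\cI''$ contain an $\alpha$-set that is not rich. Applying Lemma~\ref{lem:LW} to the other members, we find at least $(1-3\varepsilon)\ell^\alpha/\alpha!$ rich sets.

\emph{A sparse substitution.} Keep the rows in $\cI''$. Keep the columns $y_{S\cup V}$ in which $S$ is rich and $V$ is a $\gamma$-subset of $[n]\setminus U$. If $\alpha=\beta$, keep the columns $z_{S\cup V}$ as well. Since $|U|=o(n)$, at least $(1-3\varepsilon-o(1))\Delta$ columns are kept.

Every row $I$ is a subset of $U$. Its entry in column $y_{S\cup V}$ is therefore $\lambda z_{(I\setminus S)\cup V}$ if $S\subseteq I$, and zero otherwise. For the columns $z_{S\cup V}$, the same holds with $y$ and $z$ exchanged. Consequently no variable appears twice in one row or twice in one column. Each row has at most $2^{\kappa+1}n^\gamma$ nonzero entries, and each column has between $\theta\ell^\beta$ and $(K\ell)^\beta$.

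Let $g=(\ell^\beta/n^\gamma)^{1/3}$, which tends to infinity. Set each variable independently to $1$ with probability $q=g/\ell^\beta$, and to $0$ otherwise. A given column becomes zero with probability at most $e^{-\theta g}$. The probability that some row is nonzero both in this column and in another one is at most
\[
(K\ell)^\beta\cdot2^{\kappa+1}n^\gamma\cdot q^2=2^{\kappa+1}K^\beta/g .
\]
Thus, with probability $1-o(1)$, there is a row whose only nonzero entry lies in the given column. The columns with this property are linearly independent. Some substitution therefore has rank at least $(1-3\varepsilon-o(1))\Delta$, and $\varepsilon$ was arbitrary.
\end{proof}

In a storage-balanced layout the lemma applies to almost every processor. Summing over the processors gains a factor of two whenever each message can be attributed to just one of its ends.

\begin{theorem}\label{thm:sharp}
Let $p\to\infty$ and $p=o(p_1)$. In a storage-balanced layout, every protocol for the symmetric contraction has cost $W\ge(1-o(1))\Delta$. If $v<\max(s,t)$, or if the protocol is a bilinear schedule, then
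\[
W\ge(2-o(1))\,\Delta=(1-o(1))\,\frac{2\chi}{\alpha!\,\gamma!}\,\frac{n^{\alpha+\gamma}}{p^{\alpha/\kappa}} .
\]
\end{theorem}

\begin{proof}
The hypotheses give $\ell=o(n)$ and $n^\gamma=o(\ell^\beta)$. In particular, $\ell\to\infty$ and $\beta>\gamma$. Let $\cI_P$ be the family of $\kappa$-sets $I$ for which $P$ owns $x_I$. Only $O(n^{\kappa-1})$ entries of $\T X$ have a repeated index, so at most $O(p/\sqrt n)$ processors own more than $\ell^\kappa/\sqrt n$ such entries. For all other processors $|\cI_P|=(1+o(1))\ell^\kappa/\kappa!$ uniformly, and Lemma~\ref{lem:sharp} applies.

Delete from $\bm R(\cI_P)$ the columns owned by $P$. There are $O(n^{\alpha+\gamma}/p+1)=o(\Delta)$ of them. What remains is a submatrix $\bm R_P$ of $\bm H_P$, and
\[
\sum_P\rank\bm R_P\ge(1-o(1))\,p\,\Delta .
\]
By Theorem~\ref{thm:hessian}(a), the left side is at most $pW$. For a bilinear schedule it is at most $pW/2$, by part (c).

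If $v<\max(s,t)$, then $v<\alpha$ and there are two cases. If $v=\gamma$, then $\T X=\bar{\T C}$, and all rows of $\bm R_P$ belong to $\bar{\T C}$. If $v=\beta<\alpha$, then $\T Y=\bar{\T C}$, and all columns of $\bm R_P$ belong to $\bar{\T C}$. In either case, part (b) bounds the left side by $pW/2$.
\end{proof}

\subsection{Lower Bounds for Direct Evaluation and the Symmetry Preserving Algorithm}

Prescribing the multiplications can raise the cost above $L$. The orders of growth in the next theorem are those found in~\cite{SDH}. We derive them again so that they hold uniformly in the stated ranges, with no divisibility assumptions. The new part is the leading constant in (b).

\begin{theorem}\label{thm:specific}
Let $2\le p\le n^\omega$.
\begin{enumerate}
\item[(a)] If $p\ge p_2$, then $W_\Psi=\Omega((n^\omega/p)^{2/3})$.
\item[(b)] If $\gamma\ge1$, then $W_\Phi=\Omega((n^\omega/p)^{\kappa/\omega})$. If moreover $p\to\infty$ and $p=o(n^\omega)$, then
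\[
W_\Phi\ge(1-o(1))\,\frac{\mu}{\kappa!}\Big(\frac{2n^\omega}p\Big)^{\kappa/\omega}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Costs are integers, so Theorem~\ref{thm:main} implies that $W\ge1$ for large $n$.

(a) Some processor computes $\Omega(n^\omega/p)$ of the terms $(S,T,V)$. By the Loomis--Whitney inequality~\cite{LW}, one of the pairs $(S,T)$, $(S,V)$, $(T,V)$ takes $\Omega((n^\omega/p)^{2/3})$ values on these terms. Each tensor entry arises from $O(1)$ pairs. Lemma~\ref{lem:charge} now gives $(n^\omega/p)^{2/3}=O(W+n^\kappa/p+1)$. Since $p\ge p_1$, Theorem~\ref{thm:main} shows that the right side is $O(W)$.

(b) Let $P$ compute $G_I$ for $f_P$ of the $\omega$-sets $I$. Let $\rho_P$ be the rank of the inclusion matrix of these sets against all $\kappa$-sets. By~\eqref{eq:G}, the factors of these forms in any one tensor of order $\kappa$ span a space of dimension $\rho_P$. Put $e=\lceil N_\kappa/p\rceil$ and $w=W/\mu$. By Lemma~\ref{lem:charge}, at least $\mu(\rho_P-e)$ messages are charged to $P$. Each message is charged only once, so
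\[
\rho_P\le w+e,\qquad \sum_P\rho_P\le p\,(w/2+e).
\]
Lemma~\ref{lem:keevash} gives $\omega!\,(f_P-f_0)\le(\kappa!\,\rho_P)^{\omega/\kappa}$ for a constant $f_0$. Summing over $P$, and using $\omega/\kappa=1+\gamma/\kappa$, we obtain
\begin{equation}\label{eq:phisum}
\omega!\Big(\binom n\omega-pf_0\Big)\le(\kappa!)^{\omega/\kappa}\,(w+e)^{\gamma/\kappa}\;p\,(w/2+e).
\end{equation}
Write $Q=(n^\omega/p)^{\kappa/\omega}/\kappa!$, and note that $e\le(1+o(1))p^{-\gamma/\omega}Q+1$.

The right side of~\eqref{eq:phisum} is at most $(p/2)(\kappa!(w+2e))^{\omega/\kappa}$. If $p\to\infty$ and $p=o(n^\omega)$, the left side is $(1-o(1))n^\omega$ and $e=o(Q)$. This gives $w\ge(1-o(1))2^{\kappa/\omega}Q$, as claimed.

The right side is also at most $p(\kappa!(w+e))^{\omega/\kappa}$. Put $\varepsilon=(1-2^{-\gamma/\omega})/3$. If $n$ and $n^\omega/p$ exceed a suitable constant, then $w+e\ge(1-\varepsilon)Q$ and $e\le(2^{-\gamma/\omega}+\varepsilon)Q$, so $w\ge\varepsilon Q$. If $n^\omega/p$ is below that constant, $W\ge1$ suffices.
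\end{proof}

\section{Schedules Attaining the Lower Bounds}
\label{sec:upper}

Our schedules use a partition of the multisets and a rule for routing entries. In the partition, each part should involve few indices. This is the principle behind the triangle and tetrahedral blocks of~\cite{BELV,ABG1,ABG2}. We need it for every order and every $p$. We also need exact balance, since moving even a small fraction of the largest tensor can cost more than $L$. The proof is in Appendix~II.

\begin{lemma}\label{lem:partition}
Fix $k\ge2$ and let $1\le p\le n^k$. The $k$-multisets of $[n]$ can be split into $p$ parts, of size $\lfloor N_k/p\rfloor$ or $\lceil N_k/p\rceil$, such that each part uses only $O(n/p^{1/k})$ indices. If $p\to\infty$ and $p=o(n^k)$, this can be done with at most $(1+o(1))\,n/p^{1/k}$ indices per part.
\end{lemma}

For the routing, suppose that each processor is assigned a list of rank-one forms, and that all these forms sum to $F$. Call a variable \emph{moving} if it occurs in the list of a processor other than its owner.

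\begin{lemma}\label{lem:route}
Let $p\ge2$. Suppose that each list contains at most $D$ moving variables, and each processor owns at most $E$ of them.
\begin{enumerate}
\item[(a)] The lists can be executed by a bilinear schedule of cost at most $2D+E$.
\item[(b)] If at most $\lfloor p/2\rfloor$ lists are nonempty, they can be executed at cost at most $D+7E+4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For each moving variable, arrange the processors that use it in a path that starts at its owner. An input is forwarded along the path. An output is accumulated along the path in the opposite direction. The owner handles one message, and every other processor on the path handles at most two.

(b) Let $p'=\lfloor p/2\rfloor$. Call the processors with nonempty lists \emph{workers}, and choose $p'$ other processors as \emph{servers}. Write down all pairs consisting of a moving variable and a worker that uses it, sorted by variable. Give weight $3$ to the first pair of each variable and weight $1$ to the others. Since $p\le3p'$, the total weight is at most $p'D+2pE\le p'(D+6E)$.

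Cut the sequence into runs, closing a run as soon as its weight reaches $D+6E$. There are at most $p'$ runs, each of weight at most $D+6E+2$, and we give each run its own server. Route every variable as in (a), between its owner and the servers in whose runs it occurs. For each pair in its run, a server exchanges one message with the worker.

A worker handles at most $D+E$ messages. A server handles one message per pair and at most two more per variable in its run, which is at most the weight of the run plus $2$. It handles at most $E$ further messages as an owner.
\end{proof}

\subsection{Optimal Schedules for Direct Evaluation}

The two terms of $L$ correspond to two strategies. One keeps the largest tensor in place. The other redistributes it and performs a blocked matrix multiplication, as in~\cite{CARMA}.

\begin{theorem}\label{thm:psi}
Let $2\le p\le n^\omega$.
\begin{enumerate}
\item[(a)] If $p\le p_2$, then $W_*=\Theta(L)$ and $W_\Psi=\Theta(L)$.
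\item[(b)] If $p\ge p_2$, then $W_\Psi=\Theta((n^\omega/p)^{2/3})$.
\item[(c)] If $p\to\infty$ and $p=o(p_1)$, then $W_\Psi=(2+o(1))\Delta$. If in addition $v<\max(s,t)$, then $W_*=(2+o(1))\Delta$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds are Theorems~\ref{thm:main}, \ref{thm:specific}(a), and~\ref{thm:sharp}. We give two schedules.

\emph{Keeping $\T X$ in place.} Let $p\le n^\kappa$. Distribute $\T X$ by Lemma~\ref{lem:partition} with $k=\kappa$, and let $U_P$ be the set of indices used by the part of $P$. Distribute $\T Y$ and $\T Z$ in any balanced way. Assign the term $(S,T,V)$ to the owner of $x_{S+T}$. No entry of $\T X$ is moving, so Lemma~\ref{lem:route}(a) applies with
\[
D=\max_P\bigg[\binom{|U_P|+\alpha-1}{\alpha}+\binom{|U_P|+\beta-1}{\beta}\bigg]N_\gamma,
\qquad E=O(n^{\alpha+\gamma}/p+1).
\]
Since $|U_P|=O(\ell)$ and $\ell\ge1$, the cost is $O(\ell^\alpha n^\gamma)$. Under the hypotheses of (c), we have $|U_P|\le(1+o(1))\ell$ and $\ell\to\infty$. Then $D\le(1+o(1))\Delta$ and $E=o(\Delta)$, which proves (c).

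\emph{Redistributing $\T X$.} Choose real numbers $u_1,u_2,u_3$ with product $n^\omega/p$ as follows. If $p\le p_2$, take $u_3=n^\gamma$, $u_1\in[n^\gamma,n^\alpha]$, and $u_2\in[n^\gamma,n^\beta]$. This is possible because $n^{2\gamma}\le n^\kappa/p\le n^\kappa$. If $p\ge p_2$, take all three equal to $(n^\omega/p)^{1/3}$, which lies in $[1,n^\gamma]$.

Split the $\alpha$-multisets into $\lfloor n^\alpha/u_1\rfloor$ groups of size $O(u_1)$. Treat the $\beta$- and $\gamma$-multisets in the same way, using $u_2$ and $u_3$. There are at most $p$ triples of groups, and we give the terms of each triple to a different processor. In any storage-balanced layout, Lemma~\ref{lem:route}(a) applies with $D=O(u_1u_2)$ and $E=O(n^\kappa/p+1)=O(u_1u_2)$. The cost is $O(n^\kappa/p)$ for $p\le p_2$, and $O((n^\omega/p)^{2/3})$ for $p\ge p_2$.

This proves (b), and the cheaper of the two schedules proves (a).
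\end{proof}

For $p\le p_2$, no reorganization of the arithmetic can therefore improve on the better of these two schedules by more than a constant factor.

\subsection{Optimal Schedules for the Symmetry Preserving Algorithm}

The proof of Theorem~\ref{thm:specific}(b) suggests the form of an optimal schedule. Its estimates are tight when half of the processors do all the multiplications and the other half supply them with data.

\begin{theorem}\label{thm:phi}
For $2\le p\le n^\omega$,
\[
W_\Phi=\begin{cases}\Theta\big((n^\omega/p)^{\alpha/\omega}\big),&\gamma=0,\\[2pt]
\Theta\big((n^\omega/p)^{\kappa/\omega}\big),&\gamma\ge1.\end{cases}
\]
If $p\to\infty$ and $p=o(n^\omega)$, then
\[
W_\Phi=(1+o(1))\cdot\begin{cases}\dfrac{2\chi}{\alpha!}\Big(\dfrac{n^\omega}p\Big)^{\alpha/\omega},&\gamma=0,\\[10pt]
\dfrac{\mu}{\kappa!}\Big(\dfrac{2n^\omega}p\Big)^{\kappa/\omega},&\gamma\ge1.\end{cases}
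\]
These costs are attained with $N_\omega+O(n^{\omega-1}p^{1/\omega})$ multiplications, corrections included. For $p=o(n^\omega)$, this number is $(1+o(1))\,n^\omega/\omega!$.
\end{theorem}

\begin{proof}
For $\gamma\ge1$ the lower bounds are Theorem~\ref{thm:specific}(b). For $\gamma=0$ we have $\kappa=\omega$ and $p_1=n^\omega$, and they are Theorems~\ref{thm:main} and~\ref{thm:sharp}.

Let $p'=p$ if $\gamma=0$, and $p'=\lfloor p/2\rfloor$ otherwise. Split the $\omega$-multisets among $p'$ processors by Lemma~\ref{lem:partition}. Let $\Pi_P$ be the part of $P$, and let $U_P$ be the set of indices it uses. Let $F_I$ be the sum of the terms of~\eqref{eq:F} with $S+T+V=I$. Processor $P$ computes $G_I$ for all $I\in\Pi_P$, together with the correction $\sum_{I\in\Pi_P}(F_I-G_I)$.

We first show that this correction is a sum of $O(|U_P|^{\omega-1})$ rank-one forms, by applying the idea of~\cite{SD} within one part. There are $O(|U_P|^{\omega-1})$ multisets in $\Pi_P$ with a repeated index, and each contributes $O(1)$ monomials. If $I$ is a set, list it in increasing order. A monomial of~\eqref{eq:G} is then specified by the three sets of positions omitted from its three factors. These sets have sizes $\gamma,\beta,\alpha$, and the monomials for which they are disjoint make up $F_I$.

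For each of the $O(1)$ other triples of position sets, fix a position $j$ that lies in two of them. Two of the three factors are then determined by the set $I'$ obtained from $I$ by deleting its $j$th element. The monomials with a common $I'$ thus add up to one rank-one form, and there are at most $|U_P|^{\omega-1}$ choices of $I'$. Summing over the processors gives the stated number of multiplications.

Every variable used by $P$ is indexed by a submultiset of a member of $\Pi_P$. If $\gamma=0$, let $P$ own $x_I$ for $I\in\Pi_P$, and balance the other tensors arbitrarily. Then $\T X$ does not move, and the cost is bounded exactly as for the first schedule in the proof of Theorem~\ref{thm:psi}.

If $\gamma\ge1$, take any storage-balanced layout. Lemma~\ref{lem:route}(b) applies with $D=O(\max_P|U_P|^\kappa)$ and $E=O(n^\kappa/p+1)$, giving cost $O((n^\omega/p)^{\kappa/\omega})$. If $p\to\infty$ and $p=o(n^\omega)$, then $|U_P|\le(1+o(1))(2n^\omega/p)^{1/\omega}$, and this bound tends to infinity. The tensors of order below $\kappa$ are then negligible, so
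\[
D\le(1+o(1))\frac{\mu}{\kappa!}\Big(\frac{2n^\omega}p\Big)^{\kappa/\omega},
\qquad E=o\big((n^\omega/p)^{\kappa/\omega}\big). \qedhere
\]
\end{proof}

Omitting the corrections leaves a schedule of the main forms $G_I$ alone, which is the bilinear algorithm analyzed in~\cite{SDH}. The attainability conjecture made there thus holds with or without the corrections.

\section{Conclusion}
\label{sec:conc}

For evenly distributed packed tensors and $2\le p\le p_2$, the symmetric contraction has horizontal communication complexity $\Theta(L)$ over all protocols of Definition~\ref{def:protocol}. The overhead of packed storage is therefore a property of the problem, and it also occurs when all of $s,t,v$ are positive. The price of saving multiplications with $\Phi$ is now determined as well. For $(s,t,v)=(2,1,1)$ and $p\le n$, for example, $W_\Phi/W_\Psi=\Theta(p^{1/4})$, whereas the quotient of the earlier lower bounds is $n/p^{3/4}$.

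Several questions remain. For $p>p_2$, Theorem~\ref{thm:main} still gives $\Omega(n^\kappa/p)$, but we do not determine $W_*$. This is the range in which the blocks of the matrix product become cubes, so fast matrix multiplication is relevant, and for $s=t=v$ it is the whole range. We have not found the leading constant of $W_*$ or $W_\Psi$ outside the range $p\to\infty$, $p=o(p_1)$. Inside that range, a factor of two is left open for nonbilinear protocols when $v\ge\max(s,t)$. Finally, Theorem~\ref{thm:hessian} applies to partially symmetric contractions, and it would be useful to know the corresponding ranks for the contractions that arise in coupled-cluster methods.

\section{Appendix I: Inequalities for Families of Sets}

The generalized Loomis--Whitney inequality (see \cite{LW} and \cite[Appendix I]{SDH}) states the following for $1\le r\le k$. If a set of $k$-tuples has size $f$, then $f^{\binom{k-1}{r-1}}$ is at most the product of the sizes of its $\binom kr$ projections onto $r$ coordinates. We use a standard consequence, which is a weak form of the Kruskal--Katona theorem.

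\begin{lemma}\label{lem:LW}
Let $1\le r\le k$. If $\cI$ is a family of $k$-sets all of whose $r$-subsets belong to a family $\cH$, then $k!\,|\cI|\le(r!\,|\cH|)^{k/r}$.
\end{lemma}

\begin{proof}
Apply the inequality to the $k!\,|\cI|$ orderings of the members of $\cI$. Each projection has at most $r!\,|\cH|$ elements, and $\binom kr/\binom{k-1}{r-1}=k/r$.
\end{proof}

The \emph{inclusion matrix} of a family $\cI$ of $k$-sets against the $r$-sets has entry $1$ at $(I,S)$ if $S\subseteq I$, and $0$ otherwise. Keevash \cite[Theorem 5]{Keevash} proved that for all $k\ge r\ge0$ there is a constant $f_0$ with the following property. If $|\cI|=\binom xk\ge f_0$ for a real number $x\ge k$, then this matrix has real rank at least $\binom xr$.

\begin{lemma}\label{lem:keevash}
For $1\le r\le k$ there is a constant $f_0$ such that every family $\cI$ of $k$-sets satisfies $k!\,(|\cI|-f_0)\le(r!\,\rho)^{k/r}$, where $\rho$ is the rank of its inclusion matrix against the $r$-sets.
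\end{lemma}

\begin{proof}
Take $f_0\ge1$ from Keevash's theorem. There is nothing to prove if $|\cI|<f_0$. Otherwise write $|\cI|=\binom xk$ with $x\ge k$. The geometric mean of $x,x-1,\dots,x-k+1$ is at most that of the first $r$ of these numbers. Hence $(k!\,|\cI|)^{1/k}\le(r!\binom xr)^{1/r}\le(r!\,\rho)^{1/r}$.
\end{proof}

\section{Appendix II: Balanced Partitions of Multisets}

We prove Lemma~\ref{lem:partition} by combining two classical devices. Most multisets are placed by the design formed by the graphs of low-degree polynomials; see, for example,~\cite{NW}. The rest are placed by the balancing step of Walker's alias method~\cite{Walker}, which we record first.

\begin{lemma}\label{lem:alias}
A set of $N$ elements that is covered by $p$ bins can be split into $p$ parts of size $\lfloor N/p\rfloor$ or $\lceil N/p\rceil$, each contained in the union of at most two bins.
\end{lemma}

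\begin{proof}
Make the bins disjoint, allowing empty ones, and use induction on $p$. The case $p=1$ is trivial. For $p\ge2$, let $f=\lfloor N/p\rfloor$. A smallest bin has at most $f$ elements, and a largest of the other bins has at least $f$. Form a part of size $f$ from all of the first bin and some of the second. The remaining elements lie in $p-1$ bins, and their number is between $(p-1)f$ and $(p-1)\lceil N/p\rceil$. The induction hypothesis splits them into parts of the required sizes.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:partition}]
Let $r=n/p^{1/k}\ge1$. A \emph{box of side $h$} is a product of $k$ subsets of $[n]$, each of size at most $h$. We regard a box as the bin of all multisets that have an ordering in it. Such a bin uses at most $kh$ indices.

Cut $[n]$ into $\lfloor p^{1/k}\rfloor$ intervals of nearly equal length. This covers all $k$-multisets by at most $p$ boxes of side $O(r)$, and Lemma~\ref{lem:alias} proves the first claim.

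Now let $p\to\infty$ and $r\to\infty$. Fix $0<\varepsilon<1$ and an integer $g>2(k/\varepsilon)^k$. Let $q$ be the least prime with $q^k\ge p$. The prime number theorem gives $q^k=(1+o(1))p$, and eventually $q\ge g$. Choose disjoint \emph{cells} $E_{i,j}\subseteq[n]$, for $1\le i\le g$ and $j\in\mathbb F_q$, each of size $\lfloor n/(gq)\rfloor$. Fewer than $gq=o(n)$ indices lie in no cell. The union of the cells with a common $i$ is called a \emph{column}, and it has at most $n/g$ indices.

Each of the $q^k$ polynomials $\phi$ over $\mathbb F_q$ of degree less than $k$ defines a \emph{block} $\bigcup_iE_{i,\phi(i)}$, which has at most $n/q\le r$ indices. Call a $k$-set \emph{transversal} if its indices lie in $k$ different columns. By interpolation, every transversal set lies in exactly one block. All blocks contain equally many transversal sets. Choose $p$ of the blocks, and begin each part with the transversal sets of one of them.

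Put $h=\lfloor\varepsilon r/k\rfloor$, so that $n/h=(1+o(1))(k/\varepsilon)p^{1/k}\to\infty$. The multisets not yet placed are of three kinds, and we cover each kind by boxes of side $h$.
\begin{itemize}
\item Those with two indices, equal or not, in one column need at most
\[
g\,\lceil n/(gh)\rceil^2\lceil n/h\rceil^{k-2}=(1+o(1))(k/\varepsilon)^kp/g\le(1/2+o(1))\,p
\]
boxes.
\item Those with an index in no cell need at most $\lceil gq/h\rceil\lceil n/h\rceil^{k-1}=o(p)$ boxes.
\item The transversal sets of the unused blocks need at most $(q^k-p)\lceil r/h\rceil^k=o(p)$ boxes.
\end{itemize}
For large $n$ there are at most $p$ boxes in total, so Lemma~\ref{lem:alias} distributes the remaining multisets evenly. The parts had equal sizes before this step, so their final sizes are $\lfloor N_k/p\rfloor$ or $\lceil N_k/p\rceil$. Each part uses at most $r+2kh\le(1+2\varepsilon)r$ indices. Since $\varepsilon$ was arbitrary, the second claim follows.
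\end{proof}

\end{document}
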